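\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\f}[1]{\boldsymbol{#1}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mar}{\mathsf{mar}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Fuzzy Clustering with Queries:\\ The Subpolynomial Price of Small Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fuzzy clustering with queries, a learner sees $n$ points in a ball of radius $\R$ and may ask an oracle for their memberships in $k$ overlapping clusters. It must recover the centers to accuracy $\epsilon$ and the memberships to accuracy $\eta$. Huleihel, Mazumdar and Pal gave algorithms whose query complexity is polynomial in $1/\beta$, where $\beta$ is the relative size of the smallest cluster. They removed this dependence for $k=2$ and asked what happens for $k>2$. We answer this question. Under the same assumptions, we give a polynomial-time algorithm whose dependence on $1/\beta$ is subpolynomial for every $k$. Let $\alpha$ be the fuzzifier, $D=\R/\epsilon$, and $\Lambda=1+\ln\min\{n,(k/\beta)^\alpha\}$. The algorithm makes $O(kD^2\Lambda e^{O(\Phi)}\log k+k\log n/\eta)$ queries, where
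\[
\Phi=\min\Big\{\Lambda,\sqrt{\Lambda\ln(1+D^{8/3}/\Lambda)}\Big\}.
\]
We also prove that $e^{\Omega(\Phi)}$ queries are necessary for every $k\ge3$ and fixed $\alpha$, so the exponent is optimal up to a constant factor. In particular, no bound of the form $\mathsf{poly}(D,\log n)$ holds for three clusters. For two clusters, we show that $O(D^2+\log n/\eta)$ queries suffice.
\end{abstract}

\section{Introduction}
Fuzzy $k$-means assigns to each data point a vector of $k$ nonnegative memberships that sum to one, and represents each cluster by a weighted mean of the data \cite{Bezdek}. It is a standard model for data whose groups overlap. As with ordinary $k$-means, the objective is nonconvex, and the usual alternating minimization need not find the solution that a user has in mind.

A domain expert can help to find that solution. Ashtiani, Kushagra and Ben-David \cite{AKB} showed that a few queries to an expert make well-separated hard clusterings efficiently recoverable. Huleihel, Mazumdar and Pal \cite{HMP} developed the fuzzy counterpart. Their main result \cite[Theorem 1]{HMP} recovers the centers within $\epsilon$ and the memberships within $\eta$, with probability $1-\delta$, from
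\begin{equation}\label{eq:old}
O\Big(k\,\Big(\frac{\R}{\epsilon}\Big)^4\Big(\frac k\beta\Big)^{4\alpha}\log\frac k\delta+\frac{k\log n}{\eta}\Big)
\end{equation}
queries. Here every cluster has total membership at least $\beta n/k$, and it is assumed that moving a center by $\epsilon$ does not change the order of the points by distance from it.

The factor $\beta^{-4\alpha}$ is severe. For the customary choice $\alpha=2$, the bound \eqref{eq:old} exceeds the cost $nk$ of reading all memberships as soon as $\beta\le n^{-1/8}$. Yet for two clusters, \cite[Theorem 3]{HMP} gives a bound that is polynomial in $\R/\epsilon$ and $\log n$ and does not involve $\beta$. The first open problem in \cite{HMP} asks for the true dependence on $\beta$ when $k>2$, and another asks for information-theoretic lower bounds. These two problems are the subject of this paper.

\subsection{Membership vs. Similarity Queries}
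A membership query returns one entry of the membership matrix. A similarity query returns the inner product of two of its rows, or the analogous trilinear form of three rows. Under nondegeneracy conditions, \cite{HMP} simulates each membership query by $O(k)$ similarity queries after a setup phase, and states all three main theorems for membership queries. We use membership queries as well, so the bounds can be compared directly. Our main lower bound holds for both kinds of queries.

\subsection{Our Contributions and Techniques}
Write $D=\R/\epsilon$, $B=\min\{n,(k/\beta)^\alpha\}$ and $\Lambda=1+\ln B$. Theorem~\ref{thm:upper} replaces the factor $D^4(k/\beta)^{4\alpha}$ in \eqref{eq:old} by
\[
D^2\min\big\{B,\ \Lambda e^{O(\Phi)}\big\},\qquad\text{where}\quad \Phi\le\min\big\{\sqrt{3\Lambda\ln D},\ D^{4/3}\big\}.
\]
This is never worse than \eqref{eq:old}, and it needs no further assumption. For fixed $k$ and $\eta$, the number of queries is $n^{o(1)}$ whenever $D=n^{o(1)}$, and it is $O(\log n)$ when $D$ is constant. Both statements hold however small the clusters are. Theorem~\ref{thm:lower} shows that the factor $e^{\Theta(\Phi)}$ cannot be avoided once $k\ge3$. Theorem~\ref{thm:two} improves the bound for two clusters from $O(D^4\log n\log\frac1{\eta\delta}+\log^2n+\log n/\eta)$ to $O(D^2\log\frac2\delta+\log n/\eta)$, for fixed $\alpha$.

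The obstacle to estimating the center of a small cluster is circular. To sample the points that carry its weight, we need their order by distance from the center, and to obtain that order we need the center. We break the circle with a structural fact. Cut the data into cells of small diameter, fix an integer $T$, and draw $O(D^2B^{1/T})$ points from each cell. We show that the cells for which this sample is too small are concentrated around \emph{fewer than $T$ locations}. We can therefore guess their contribution to the center. This produces a short list of candidate centers, and importance sampling over the orders induced by the list recovers the true center. Balancing the sample size against the length of the list gives $\Phi$.

The lower bound shows that guessing is necessary. We hide a substantial part of a cluster's weight in $T$ small groups of points. The weights of the groups determine the center, and the center in turn determines which groups are the heavy ones. Two further clusters absorb the remaining membership without revealing either piece of information.

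\subsection{Related Work}
The closest work is \cite{HMP}, and we know of no later improvement of its bounds. We take from it the model and the final step of our algorithms, which recovers memberships by binary search once the order of the points is known. For hard clusters, that step goes back to \cite{AKB}. Also for hard clusters, Kim and Ghosh \cite{KG} reduced the fourth power of the inverse margin in \cite{AKB} to a square; our change from $D^4$ to $D^2$ is of the same routine kind. Chien, Pan and Milenkovic \cite{CPM} studied query complexity in terms of cluster imbalance. Ailon et al.\ \cite{ABJK} approximate the $k$-means cost without a balance assumption, and Bressan et al.\ \cite{BCLP} recover hard clusters exactly under margin conditions. Those results concern partitions and do not give estimates of fuzzy centers.

Several of our tools are classical. Approximating a monotone sequence on geometrically growing blocks is an idea of Birg\'e \cite{Birge}; see \cite{PR} for recent work on estimating sums of monotone weights. In our problem the order along which the weights are monotone is unknown. The exponent $D^{4/3}$ comes from the metric entropy of the convex hull of a curve, whose order is known from Ball and Pajor \cite{BP} and Carl \cite{Carl}. We need a constructive version for sparse convex combinations, which we prove using Maurey's empirical method \cite{Pisier} and the randomized truncation of Rhee and Glynn \cite{RG}. Our lower bound places integer vectors on a common sphere by the pigeonhole argument of Behrend \cite{Behrend}.

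\subsection{Organization}
Section~\ref{sec:model} defines the problem. Section~\ref{sec:main} describes the algorithms and states Theorems~\ref{thm:upper}--\ref{thm:two}, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:conc} lists the remaining gaps. The covering lemma is proved in Appendix~\ref{app:cover}.

\section{Model Formulation and Background}\label{sec:model}

\subsection{The Target Clustering}
We use the model of \cite{HMP}. The data set $\ca X=\{\f x_1,\dots,\f x_n\}\subset\bb R^d$ consists of $n\ge2$ points of Euclidean norm at most $\R$. Fix $k\ge2$ and a fuzzifier $\alpha\ge1$. A clustering $\ca P=(\f\mu,\U)$ consists of centers $\f\mu_1,\dots,\f\mu_k$ and a matrix $\U\in[0,1]^{n\times k}$ with unit row sums and no zero column.

\begin{definition}[Consistent Center-Based Clustering]
The clustering $\ca P$ is consistent center-based if, for all $j\in[k]$ and $i,i'\in[n]$,
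\begin{equation}\label{eq:consistent}
\f\mu_j=\frac{\sum_{l}\U_{lj}^\alpha\f x_l}{\sum_{l}\U_{lj}^\alpha},
\qquad\text{and}\qquad
\norm{\f x_i-\f\mu_j}\le\norm{\f x_{i'}-\f\mu_j}\ \Longrightarrow\ \U_{ij}\ge\U_{i'j}.
\end{equation}
\end{definition}

Let $\pi_{\f v}$ be the order of the points by increasing distance from $\f v$, and let $\mathsf{rank}_{\f v}(i)$ be the position of $\f x_i$ in it. The stability radius $\gamma$ is the supremum of the radii $r$ such that $\pi_{\f v}=\pi_{\f\mu_j}$ whenever $j\in[k]$ and $\norm{\f v-\f\mu_j}\le r$. For $\f x\ne\f x'$, the signed distance from $\f v$ to the hyperplane bisecting $\f x$ and $\f x'$ is
\begin{equation}\label{eq:margin}
\mar_{\f v}(\f x,\f x')\triangleq\frac{\norm{\f x'-\f v}^2-\norm{\f x-\f v}^2}{2\norm{\f x-\f x'}}
=\Big\langle \f v-\frac{\f x+\f x'}2,\ \frac{\f x-\f x'}{\norm{\f x-\f x'}}\Big\rangle .
\end{equation}
We call this the margin of the pair. The order changes exactly when $\f v$ crosses a bisector, so
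\begin{equation}\label{eq:gamma}
\gamma=\min_{j\in[k]}\ \min_{i\ne i'}\ |\mar_{\f\mu_j}(\f x_i,\f x_{i'})|.
\end{equation}

\subsection{Oracle and Learning Problem}
The learner knows $\ca X$, $k$, $\alpha$ and $\R$. On the query $(i,j)$, the oracle returns $\U_{ij}$.

\begin{definition}[Solver]
An $(\epsilon,\eta,\Q)$-solver makes at most $\Q$ queries and returns $(\widehat{\f\mu},\widehat\U)$ such that $\norm{\widehat{\f\mu}_j-\f\mu_j}\le\epsilon$ and $|\widehat\U_{ij}-\U_{ij}|\le\eta$ for all $i$ and $j$.
\end{definition}

We call an instance $(\ca X,\ca P)$ \emph{$(\epsilon,\beta)$-admissible} if $\ca P$ is consistent center-based, $\gamma\ge\epsilon$, and $\sum_i\U_{ij}\ge\beta n/k$ for all $j$. These are the hypotheses of \cite[Theorem 1]{HMP}. The parameters $\epsilon$ and $\beta\in[0,1]$ are inputs to the algorithm. We allow $\beta=0$, meaning that nothing is known about the cluster sizes, and then read $k/\beta$ as $\infty$. Decreasing $\epsilon$ if necessary, we assume $\epsilon\le\R/2$. Throughout,
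\begin{equation}\label{eq:params}
\begin{gathered}
D\triangleq\R/\epsilon,\qquad m\triangleq D^{4/3},\qquad B\triangleq\min\{n,(k/\beta)^\alpha\},\qquad\Lambda\triangleq1+\ln B,\\
\Phi\triangleq\min\Big\{\Lambda,\sqrt{\Lambda\ln(1+m^2/\Lambda)}\Big\}.
\end{gathered}
\end{equation}
Since $\ln(1+y)\le y$ and $1+m^2\le D^3$, we have $\Phi\le\min\{m,\sqrt{3\Lambda\ln D}\}$. Running times count operations on real numbers.

When a cluster $j$ is fixed, we write $\f\mu=\f\mu_j$, $w_i=\U_{ij}^\alpha$, $W=\sum_iw_i$ and $p_i=w_i/W$, so that $\f\mu=\sum_ip_i\f x_i$. Jensen's inequality gives $W\ge n(\beta/k)^\alpha$. Together with $w_i\le1$, $p_i\le1$ and the monotonicity in \eqref{eq:consistent}, this yields
\begin{equation}\label{eq:pbound}
p_i\le\min\Big\{\frac Bn,\ \frac1{\mathsf{rank}_{\f\mu}(i)}\Big\},\qquad i\in[n].
\end{equation}

\section{Algorithms and Theoretical Guarantees}\label{sec:main}
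We first give the algorithm for general $k$, then the lower bound, and finally a better algorithm for $k=2$.

\subsection{List-and-Sample Algorithm}
The algorithm treats each cluster separately. Call $g\in\bb R_{\ge0}^n$ an \emph{envelope} for the cluster if $g_i\ge p_i$ for all $i$, and call $G=\sum_ig_i$ its \emph{mass}. The routine $\textsc{Estimate}(g)$ draws a multiset $\ca S$ of $\lceil2600\,GD^2\rceil$ independent indices from the distribution $g/G$, queries them, and returns
\[
\frac{\sum_{i\in\ca S}(w_i/g_i)\f x_i}{\sum_{i\in\ca S}w_i/g_i}.
\]
Here and below, a weighted mean with total weight zero is taken to be $\f0$. Our task is to find an envelope of small mass. By \eqref{eq:pbound}, the constant $B/n$ is an envelope of mass $B$. Alternatively, any list $\ca L$ that contains a point at distance less than $\epsilon$ from $\f\mu$ gives an envelope of mass at most $\Lambda|\ca L|$.

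Algorithm~\ref{alg:list} constructs such a list. It uses two objects that are computed from $\ca X$ without queries (Lemma~\ref{lem:geometry}). The first is a partition of $\ca X$ into $O(D^3)$ \emph{cells} of diameter at most $\epsilon^2/(100\R)$. The second is a finite set $\ca N_T$ that approximates, within $\epsilon/50$, every convex combination of at most $T$ points of $\ca X\cup\{\f0\}$. Algorithm~\ref{alg:main} is the full solver. In it, $C\ge1$ is an absolute constant fixed in the proof.

\begin{algorithm}[ht]
\caption{\textsc{Candidates}$(j,T)$}\label{alg:list}
\begin{algorithmic}[1]
\STATE Set $s=\lceil160D^2B^{1/T}\rceil$.
\STATE From each cell draw $s$ points uniformly with replacement, and query their memberships in cluster $j$.
\STATE For each cell $\ca C$ and each $i\in\ca C$, set $\widehat w_i=\frac{|\ca C|}{s}\,w_i\cdot(\text{number of times $i$ was drawn})$.
\STATE Compute $\overline{\f x}=\sum_i\widehat w_i\f x_i/\sum_i\widehat w_i$.
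\STATE Return $\ca L=\big\{a\overline{\f x}+\f u-10\f u':\ a\in[0,10]\cap\frac1{4D}\bb Z,\ \ \f u,\f u'\in\ca N_T\big\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{List-and-sample algorithm for approximating $\ca P$}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$j=1,\dots,k$}
\FOR{$O(\log(k/\delta))$ independent runs}
\IF{$B\le\Lambda e^{C\Phi}$}
\STATE Set $g_i=B/n$ for all $i$.
\ELSE
\STATE $\ca L\leftarrow\textsc{Candidates}(j,\lceil\Lambda/\Phi\rceil)$.
\STATE Set $g_i=\max_{\f v\in\ca L}\min\{B/n,\ 1/\mathsf{rank}_{\f v}(i)\}$ for all $i$.
\ENDIF
\STATE Record the output of $\textsc{Estimate}(g)$.
\ENDFOR
\STATE Let $\widehat{\f\mu}_j$ be a recorded output within $\epsilon/2$ of more than half of the recorded outputs (or $\f0$ if there is none).
\STATE Round column $j$ of $\U$ down to multiples of $\eta$, using binary searches along $\pi_{\widehat{\f\mu}_j}$.
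\ENDFOR
\STATE In each row, divide the missing mass equally among the $k$ entries.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $(\ca X,\ca P)$ be $(\epsilon,\beta)$-admissible, and let $\eta,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} is an $(\epsilon,\eta,\Q)$-solver with
\[
\Q=O\Big(kD^2\min\big\{B,\ \Lambda e^{C\Phi}\big\}\log\frac k\delta+\frac{k\log n}\eta\Big).
\]
All constants are absolute. The running time is polynomial in $n$, $k$, $d$, $D$, $1/\eta$ and $\log(1/\delta)$.
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:upper}]
Call a cell $\ca C$ bad if $|\ca C|\max_{i\in\ca C}p_i>B^{1/T}$. The other cells are estimated well by the sample. If one bad cell comes entirely after another in the order $\pi_{\f\mu}$, then monotonicity forces it to have more than $B^{1/T}$ times as many points. Hence there is no chain of $T$ bad cells, and all bad cells lie near one of fewer than $T$ spheres around $\f\mu$. By \eqref{eq:gamma}, data points near a common sphere are near each other. The contribution of the bad cells can therefore be corrected using $\ca N_T$. Sampling costs a factor $e^{\Lambda/T}$ and the list costs a factor $e^{O(T\ln(1+m/T))}$. Both are $e^{O(\Phi)}$ for $T=\lceil\Lambda/\Phi\rceil$. The full proof is in Section~\ref{sec:upper}.
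\end{proof}

The exponent has three regimes. It is of order $\Lambda$ when $\Lambda\le\ln D$. It is of order $\sqrt{\Lambda\ln D}$ when $\ln D\le\Lambda\le D^{2}$, and it saturates at order $D^{4/3}$ when $\Lambda\ge D^{8/3}$. We show next that this whole profile is inherent in the problem.

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
There are constants $c,C_0>0$, depending only on an upper bound for $\alpha$, with the following property. Let $\beta\le1/3$. Suppose that an algorithm is an $(\epsilon,\eta,\Q)$-solver with probability at least $2/3$ on every $(\epsilon,\beta)$-admissible instance with $n$ points and $k$ clusters.
\begin{itemize}
\item[(a)] If $k\ge3$ and $\Phi\ge C_0$, then $\Q\ge e^{c\Phi}$. This holds in dimension $O(\sqrt\Lambda)$, even if only the centers are required and each query returns an entire row of $\U$.
\item[(b)] If $k\ge2$, $\min\{n,D\}\ge C_0$ and $n^{-1/2}\le\eta\le1/20$, then $\Q\ge c\log n/\eta$.
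\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:lower}]
For (a), we place $M=e^{\Omega(\Phi)}$ tiny blocks of points at each of $T$ sites. Under hypothesis $a\in[M]$, the $a$-th block at every site is heavy, and the weights of these blocks spell out a codeword. The codeword moves the center to a position from which the $a$-th block is the nearest one at every site, as monotonicity requires. All rows outside the heavy blocks are independent of $a$, so the learner faces an unstructured search. Part (b) is a counting argument. The full proof is in Section~\ref{sec:lower}.
\end{proof}

The two theorems determine the optimal query complexity $\Q^\star$ up to a polynomial. Fix $k\ge3$ and $\alpha$, let $D$ be sufficiently large, and suppose that $\beta\le1/3$, $B\ge D$ and $n^{-1/2}\le\eta\le1/20$. Then $\Phi\ge\ln D$ (see \eqref{eq:PhiD}), and hence
\[
\ln\Q^\star=\Theta\big(\Phi+\ln\ln n+\ln(1/\eta)\big).
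\]
For example, if $D=\ln n$, $\beta=1/n$ and $\eta=1/20$, then three clusters take $\exp(\Theta(\sqrt{\ln n\ln\ln n}))$ queries. This exceeds every polynomial in $D$ and $\log n$.

\paragraph{Comparison with the sequential algorithm of \cite{HMP}.}
Theorem 2 of \cite{HMP} states a bound whose leading term is at least of order $D^4k^{4\alpha+2}\beta^{-4(\alpha-1)}$. Theorem~\ref{thm:upper} improves on this term for all $\beta$ when $\alpha\ge4/3$, and for all sufficiently small $\beta$ when $\alpha>1$. For $\alpha$ close to $1$, that statement needs a correction. Take $k=3$, constant $\eta$ and $\delta$, $\beta=D^{-K}$ and $n=\lceil D^K\rceil$. For $\alpha\le1+1/K$ the stated bound is $O(D^8)$, whereas Theorem~\ref{thm:lower} requires $D^{c\sqrt K}$ queries for large $D$. These conflict when $K$ is a large constant. The affected step is in the induction of \cite{HMP}, which bounds the accumulated rounding error $n\ell\eta_1$ by the total membership of the unprocessed clusters. That total may be as small as $\beta n/k$, so $\eta_1$ has to shrink with $\beta$. We do not use that theorem.

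\subsection{The Special Case of Two Clusters}
When $k=2$, the order of the larger cluster, read backwards, sorts the memberships of the smaller one. This observation is from \cite{HMP}. We combine it with an envelope of constant mass, obtained by querying only the ranks $1,2,4,\dots$.

\begin{theorem}\label{thm:two}
Let $k=2$ and $\eta,\delta\in(0,1)$. There is a polynomial-time algorithm that, on every $(\epsilon,0)$-admissible instance, is an $(\epsilon,\eta,\Q)$-solver with probability at least $1-\delta$, where
\[
\Q=O\Big(4^\alpha D^2\log\frac2\delta+\frac{\log n}\eta\Big).
\]
\end{theorem}

By Theorem~\ref{thm:lower}(b), the second term cannot be improved.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
Fix an admissible instance and a cluster $j$.

\subsubsection{Auxiliary Lemmata}
We begin with the usual second-moment analysis of self-normalized importance sampling.

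\begin{lemma}[Estimate of the center from an envelope]\label{lem:estimate}
If $g$ is an envelope, then with probability at least $0.9$ the output of $\textsc{Estimate}(g)$ is within $\epsilon/4$ of $\f\mu$.
\end{lemma}
\begin{proof}
Draw $I$ from $g/G$, and put $Z=Gp_I/g_I\in[0,G]$ and $\f V=Z(\f x_I-\f\mu)$. Then $\bb EZ=1$, $\bb EZ^2\le G$, $\bb E\f V=\f0$ and $\bb E\norm{\f V}^2\le4G\R^2$. Let $\overline Z$ and $\overline{\f V}$ be the averages over the $s\ge2600\,GD^2$ samples. If $\overline Z>0$, the output is $\f\mu+\overline{\f V}/\overline Z$. Chebyshev's inequality gives
\[
\Pr(\overline Z<1/2)+\Pr(\norm{\overline{\f V}}>\epsilon/8)\le\frac{4G}s+\frac{256\,GD^2}s\le0.1 .\qedhere
\]
\end{proof}

The next lemma is proved in Appendix~\ref{app:cover}.

\begin{lemma}[Sparse convex combinations on a curve]\label{lem:cover}
Let $\f z:[0,1]\to\bb R^d$ be $L$-Lipschitz, let $0<\theta\le L$, and put $m_0=(L/\theta)^{2/3}$. For every integer $T\ge1$, there is a list of $\exp(O(T\ln(1+m_0/T)))$ vectors such that every convex combination of at most $T$ points of the curve is within $14\theta$ of one of them. The list can be enumerated explicitly, and each entry is a linear combination of $O(m_0)$ values of $\f z$.
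\end{lemma}

Let $\ca K_T$ be the set of convex combinations of at most $T$ points of $\ca X\cup\{\f0\}$. Put $\varphi(\f x)=\norm{\f x-\f\mu}^2$. By \eqref{eq:gamma} and $\norm{\f\mu}\le\R$,
\begin{equation}\label{eq:bilip}
2\epsilon\norm{\f x-\f x'}\le|\varphi(\f x)-\varphi(\f x')|\le4\R\norm{\f x-\f x'},\qquad\f x,\f x'\in\ca X.
\end{equation}

\begin{lemma}[Cells and nets]\label{lem:geometry}
Without queries, one can compute a partition of $\ca X$ into $O(D^3)$ cells of diameter at most $\epsilon^2/(100\R)$. One can also compute a list $\ca N_T$ with $\ln|\ca N_T|=O(T\ln(1+m/T))$ such that every point of $\ca K_T$ is within $\epsilon/50$ of $\ca N_T$. The time needed is polynomial in $n$, $d$, $D$ and the length of the list.
\end{lemma}
\begin{proof}
Visit the points in the order $\pi_{\f\mu}$. Since $0\le\varphi\le4\R^2$ on $\ca X$, the left inequality in \eqref{eq:bilip} shows that this path has length at most $2\R^2/\epsilon$. A minimum spanning tree of $\ca X\cup\{\f0\}$ therefore has length at most $2\R^2/\epsilon+\R\le3\R^2/\epsilon$. Compute this tree and traverse each edge twice. This gives an explicit curve $\f z:[0,1]\to\bb R^d$ through $\ca X\cup\{\f0\}$ that is $L$-Lipschitz for $L=6\R^2/\epsilon$.

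For the cells, cut $[0,1]$ into $\lceil600D^3\rceil$ equal intervals, and group the points by the interval in which they are first visited. For $\ca N_T$, apply Lemma~\ref{lem:cover} with $\theta=\epsilon/700$, so that $m_0=(4200D^2)^{2/3}=O(m)$.
\end{proof}

Put $N=B^{1/T}$. A cell $\ca C$ is \emph{bad} if $|\ca C|\max_{i\in\ca C}p_i>N$, and \emph{good} otherwise. We use the same words for the points in the cell. The algorithm does not know which cells are bad. The following lemma is the main step of the proof.

\begin{lemma}[Bad cells occupy few locations]\label{lem:bad}
There is a set $\ca A\subseteq\ca X$ with $|\ca A|\le T-1$ such that every bad point is within $\epsilon/50$ of $\ca A$.
\end{lemma}
\begin{proof}
Associate with each bad cell $\ca C$ the interval $[\min_{\ca C}\varphi,\max_{\ca C}\varphi]$. By \eqref{eq:bilip}, its length is at most $\epsilon^2/25$. Repeat the following until no bad cell remains: select a remaining bad cell whose right endpoint is smallest, add to $\ca A$ the point $\f a$ attaining that endpoint, and discard all bad cells whose interval contains $\varphi(\f a)$.

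If $\f x$ lies in a cell discarded in this step, then $|\varphi(\f x)-\varphi(\f a)|\le\epsilon^2/25$. Hence $\norm{\f x-\f a}\le\epsilon/50$ by \eqref{eq:bilip}.

It remains to count the selected cells $\ca C_1,\dots,\ca C_h$, and we may assume $h\ge1$. By construction, the interval of $\ca C_{t+1}$ lies strictly to the right of that of $\ca C_t$. Monotonicity of the memberships and $\sum_ip_i=1$ give
\[
\frac N{|\ca C_{t+1}|}<\max_{i\in\ca C_{t+1}}p_i\le\min_{i\in\ca C_t}p_i\le\frac1{|\ca C_t|}.
\]
Also $|\ca C_1|>Nn/B$ by \eqref{eq:pbound}. Thus $n\ge|\ca C_h|>N^hn/B$. Since $N^T=B>1$, we get $h<T$.
\end{proof}

\begin{lemma}[The list contains a good center]\label{lem:list}
With probability at least $0.8$, the list returned by Algorithm~\ref{alg:list} contains a point at distance less than $\epsilon$ from $\f\mu$.
\end{lemma}
\begin{proof}
Let $\widehat p_i=\widehat w_i/W$ and $a=\sum_i\widehat p_i$. Then $\bb E\widehat p_i=p_i$ and $\sum_i\widehat p_i\f x_i=a\overline{\f x}$. Therefore
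\begin{equation}\label{eq:decomp}
\f\mu=a\overline{\f x}+\sum_{i\text{ bad}}p_i\f x_i-\sum_{i\text{ bad}}\widehat p_i\f x_i+\f E,
\qquad \f E\triangleq\sum_{i\text{ good}}(p_i-\widehat p_i)\f x_i .
\end{equation}
The draws are independent and $\bb E\f E=\f0$, so
\[
\bb E\norm{\f E}^2\le\sum_{\ca C\text{ good}}\frac{|\ca C|}s\sum_{i\in\ca C}p_i^2\R^2\le\frac{N\R^2}s\le\frac{\epsilon^2}{160}.
\]
Moreover $\bb Ea=1$. By Markov's inequality, with probability at least $0.8$ we have both $\norm{\f E}\le\epsilon/4$ and $a\le10$. Assume this event.

Move each bad point to a nearest point of the set $\ca A$ from Lemma~\ref{lem:bad}. The first sum in \eqref{eq:decomp} has total weight at most $1$. It changes by at most $\epsilon/50$ and becomes a convex combination of $\ca A\cup\{\f0\}$, hence an element of $\ca K_T$. So the first sum is within $2\epsilon/50$ of some $\f u\in\ca N_T$. The second sum has total weight at most $10$. By the same argument it is within $20\epsilon/50$ of $10\f u'$ for some $\f u'\in\ca N_T$. Rounding $a$ down to a multiple of $1/(4D)$ changes $a\overline{\f x}$ by at most $\epsilon/4$. The total error is at most $(\frac14+\frac{22}{50}+\frac14)\epsilon<\epsilon$.
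\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
\paragraph{Correctness.}
In the first branch of Algorithm~\ref{alg:main}, $g$ is an envelope by \eqref{eq:pbound}. In the second, Lemma~\ref{lem:list} and $\gamma\ge\epsilon$ show that with probability at least $0.8$ some $\f v\in\ca L$ has $\pi_{\f v}=\pi_{\f\mu}$. In that case $g$ is again an envelope by \eqref{eq:pbound}. By Lemma~\ref{lem:estimate}, each run ends within $\epsilon/4$ of $\f\mu$ with probability at least $0.7$.

We amplify in the standard way. By Hoeffding's inequality, with probability at least $1-\delta/k$ more than half of the runs succeed. Every successful output then qualifies as $\widehat{\f\mu}_j$, and every qualifying output is within $\epsilon/2$ of a successful one. Hence $\norm{\widehat{\f\mu}_j-\f\mu_j}\le3\epsilon/4$, and $\pi_{\widehat{\f\mu}_j}=\pi_{\f\mu_j}$. With probability at least $1-\delta$, this holds for all $j$.

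The last step is as in \cite{HMP}. Column $j$ is nonincreasing along $\pi_{\widehat{\f\mu}_j}$. One binary search for each multiple of $\eta$ thus determines $\eta\lfloor\U_{ij}/\eta\rfloor$ for every $i$, using $O(\log n/\eta)$ queries in all. Rounding lowers each entry by at most $\eta$, and restoring the row sums raises each entry by at most $\eta$. The final error is at most $\eta$.

\paragraph{Complexity.}
A run in the first branch makes $O(D^2B)$ queries. If $\Phi=\Lambda$, then $B\le e^\Phi$ and the first branch is taken. Suppose now that $\Phi<\Lambda$. Put $y=m^2/\Lambda$, $\ell=\ln(1+y)$ and $x=\Lambda/\Phi=\sqrt{\Lambda/\ell}>1$. Since $m/x=\sqrt{y\ell}\le y$, we have $x\ln(1+m/x)\le x\ell=\Phi$. The function $t\mapsto t\ln(1+m/t)$ is increasing, so
\begin{equation}\label{eq:PhiD}
\ln D\le\ln(1+m)\le\Phi\qquad\text{whenever }\Phi<\Lambda.
\end{equation}
For $T=\lceil x\rceil\le2x$, we also obtain
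\[
B^{1/T}\le e^{\Lambda/x}=e^\Phi,\qquad T\ln(1+m/T)\le2\Phi .
\]
Thus Algorithm~\ref{alg:list} makes $O(D^5e^\Phi)=e^{O(\Phi)}$ queries, and $|\ca L|\le(40D+1)|\ca N_T|^2=e^{O(\Phi)}$. The mass of $g$ is at most
\[
|\ca L|\sum_{r=1}^n\min\Big\{\frac Bn,\frac1r\Big\}\le|\ca L|\int_0^n\min\Big\{\frac Bn,\frac1t\Big\}\,dt=\Lambda|\ca L| .
\]
Choose the absolute constant $C$ so that $e^{C\Phi}$ bounds both $|\ca L|$ and the number of queries of Algorithm~\ref{alg:list}. A run in the second branch then makes $O(D^2\Lambda e^{C\Phi})$ queries. The algorithm takes the branch with the smaller bound, which gives the stated $\Q$.

The second branch is taken only if $e^{C\Phi}<B\le n$. All lists then have length at most $n$, so the running time is polynomial. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
By scaling, we may take $\R=30$ and $\epsilon=30/D$. Let $c_0\in(0,1)$ be a sufficiently small constant depending only on the upper bound for $\alpha$.

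\subsubsection{Auxiliary Lemmata}
The construction has two parameters: the number $T$ of sites and an alphabet size $q$.

\begin{lemma}[Choice of parameters]\label{lem:params}
If $\Phi$ is sufficiently large, there are a positive multiple $T$ of $8$ and an integer $q\ge2^{24}$ such that $T=O(\sqrt\Lambda)$ and
\begin{equation}\label{eq:Tq}
q^4T\le c_0m,\qquad\alpha^2T^2\ln q\le\ln B,\qquad T\ln q=\Omega(\Phi).
\end{equation}
The constants depend only on $c_0$ and the upper bound for $\alpha$.
\end{lemma}
\begin{proof}
Put $\Lambda'=\min\{\Lambda,m^2\}$, $\ell=\min\{\Lambda',\ln(1+m^2/\Lambda')\}\ge\ln2$ and $x=\sqrt{\Lambda'/\ell}\ge1$. If $\Lambda\le m^2$, then $x\ell=\Phi$. Otherwise $x\ell=m\sqrt{\ln2}\ge0.8\,\Phi$. In both cases,
\[
x^2\ell\le\Lambda,\qquad m^2\ge x^2\ell(e^\ell-1)\ge x^2e^\ell/4 .
\]
For a small constant $\kappa\le1/300$, let $T=8\lceil\kappa x\rceil$ and $q=2^{24\lceil\kappa\ell\rceil}$. Then $T=O(\sqrt\Lambda)$ and $T\ln q\ge\kappa^2x\ell=\Omega(\Phi)$. Once $\Phi\ge2/\kappa^2$, at least one of $x$ and $\ell$ exceeds $1/\kappa$. Using also $e^{-\ell/4}\le4/\ell$, we get, with absolute implied constants,
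\begin{align*}
T^2\ln q&=O\big(x^2\ell\,(\kappa+1/x)^2(\kappa+1/\ell)\big)=O(\kappa\Lambda),\\
q^4T&=O\big(e^{\ell/4}x\,(\kappa+1/x)\big)=O\big(me^{-\ell/4}(\kappa+1/x)\big)=O(\kappa m).
\end{align*}
Since $\Lambda\ge\Phi\ge2$, we have $\ln B\ge\Lambda/2$. A sufficiently small $\kappa$ now gives \eqref{eq:Tq}.
\end{proof}

Fix these values of $T$ and $q$, and let $M=q^{T/4}=e^{\Omega(\Phi)}$.

\begin{lemma}[Codewords]\label{lem:code}
There are vectors $\f\xi^1,\dots,\f\xi^M\in\{2,\dots,q\}^T$ such that $\norm{\f\xi^a-\f\xi^b}^2\ge T$ for $a\ne b$, and such that $\sum_t\xi_t^a$, $\sum_tt\,\xi^a_t$ and $\norm{\f\xi^a}$ do not depend on $a$.
\end{lemma}
\begin{proof}
The three quantities jointly take at most $qT\cdot qT^2\cdot q^2T=q^4T^4$ values. So at least $(q/2)^T/(q^4T^4)$ vectors agree in all three. An integer vector of squared norm at most $T$ has $\ell_1$ norm at most $T$, and there are at most $2^T\binom{2T}T\le8^T$ such vectors. Greedy selection therefore yields at least $q^{T-4}/(T^416^T)\ge q^{T/2}/64^T\ge q^{T/4}$ codewords.
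\end{proof}

\subsubsection{The Hard Instances}
We construct one data set and $M$ clusterings of it, indexed by $a\in[M]$.

\paragraph{Sites.}
Let $\f e_*,\f e_0,\f e_1,\dots,\f e_T$ be an orthonormal basis of $\bb R^{T+2}$, and identify $\f\xi^a$ with $\sum_{t=1}^T\xi_t^a\f e_t$. Put $\sigma=D^{-1/3}$. By \eqref{eq:Tq}, $\sigma\le1/8$. The \emph{inner sites} are $\f z_0=\f0$ and
\[
\f z_t=h_t\f e_0+\sigma\f e_t,\qquad h_t=1+t/T,\qquad t\in[T].
\]
We set $h_0=0$. The two \emph{outer sites} are $\pm20\f y$, where $\f y=\f e_0+\f e_*$. The intended center of the first cluster under hypothesis $a$ is
\[
\f\nu^a=\frac1{8qT}\sum_{t=1}^T\xi^a_t\f z_t=\bar h\,\f e_0+\frac\sigma{8qT}\f\xi^a .
\]
Here $\bar h\in[\frac1{4q},\frac14]$, and $\bar h$ does not depend on $a$ by Lemma~\ref{lem:code}. Let $\f\psi^b=\f\xi^b/\norm{\f\xi^b}$ and $\Delta=\sigma/(32q^2\sqrt T)$. The codewords have a common norm, which is at most $q\sqrt T$. Hence, for $a\ne b$,
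\begin{equation}\label{eq:sep}
\ip{\f\nu^b-\f\nu^a}{\f\psi^b}=\frac\sigma{8qT}\cdot\frac{\norm{\f\xi^a-\f\xi^b}^2}{2\norm{\f\xi^b}}\ge2\Delta .
\end{equation}
For $t\in[T]$ and $b\in[M]$, define a direction $\f u_{t,b}=\f\psi^b+\theta_{t,b}\f e_0-\f e_*$, where $\theta_{t,b}$ is chosen so that $\ip{\f\nu^b-\f z_t}{\f u_{t,b}}=\Delta$. Since $|\ip{\f\nu^b-\f z_t}{\f\psi^b}|\le\sigma$ and $h_t-\bar h\ge3/4$, we have $|\theta_{t,b}|\le2\sigma$ and $\norm{\f u_{t,b}}\le2$. The vector $\f\nu^b-\f\nu^a$ is orthogonal to $\f e_0$ and $\f e_*$, so \eqref{eq:sep} gives
\begin{equation}\label{eq:select}
\ip{\f\nu^a-\f z_t}{\f u_{t,a}}=\Delta,\qquad\ip{\f\nu^a-\f z_t}{\f u_{t,b}}\le-\Delta\quad(b\ne a).
\end{equation}

\paragraph{Points.}
Let $P=400\cdot5^\alpha TM(qM)^T$. Since $T,q\le M$ and $M\ge2^{48}$, \eqref{eq:Tq} implies
\begin{equation}\label{eq:P}
12\,TMP\le M^{\alpha+4+2T}\le M^{3\alpha T}\le B^{1/\alpha}\le\min\{n,k/\beta\}.
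\end{equation}
Put $n_0=\lfloor n/P\rfloor\ge n/(2P)$ and $n_t=n_0(qM)^t$. We divide $[n]$ into consecutive blocks. Each block has a site and a direction, and the blocks come in the following order:
\begin{itemize}
\item the \emph{left block}, with site $-20\f y$ and direction $\f y$;
\item the \emph{anchor block}, of size $n_0$, with site $\f z_0$ and direction $\f y$;
\item the blocks $(t,b)\in[T]\times[M]$ in lexicographic order, where block $(t,b)$ has size $n_t$, site $\f z_t$ and direction $\f u_{t,b}$;
\item the \emph{right block}, with site $20\f y$ and direction $\f y$.
\end{itemize}
The $TM+1$ blocks at inner sites contain at most $2M(qM)^Tn_0\le5^{-\alpha}n/(200T)$ indices in total. The left and right blocks share the remaining indices as evenly as possible. If $i$ lies in a block with site $\f z(i)$ and direction $\f u(i)$, we set
\[
\f x_i=\f z(i)+\lambda^i\f u(i),
\]
where $\lambda>0$ will be taken sufficiently small. For small $\lambda$, the points are distinct and have norm at most $30$. They do not depend on $a$.

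\paragraph{Memberships.}
Under hypothesis $a$, define weights
\[
\omega_i=\begin{cases}
\omega^*\triangleq(8qT-\sum_t\xi_t^a)/n_0&\text{on the anchor block},\\
(\xi^a_t-1)/n_t&\text{on block }(t,a),\\
1/((M-1)n_t)&\text{on block }(t,b),\ b\ne a,\\
0&\text{on the left and right blocks.}
\end{cases}
\]
By Lemma~\ref{lem:code}, $\omega^*$ does not depend on $a$. The total weight is $8qT$, and site $\f z_t$ carries weight $\xi^a_t$ for $t\ge1$. Moreover,
\begin{equation}\label{eq:chain}
\omega^*\ge\frac q{n_1},\qquad\frac q{n_t}\ge\frac{\xi_t^a-1}{n_t}\ge\frac1{(M-1)n_t}\ge\frac q{n_{t+1}} .
\end{equation}
Let $\tau=1/(3(TM+2))$, and suppose first that $k=3$. Set $\U_{i1}=\tau(\omega_i/\omega^*)^{1/\alpha}\in[0,\tau]$ and
\[
\U_{i3}=\begin{cases}1/6&\text{on the left block},\\ 1/3+r\tau&\text{on the $r$-th inner block, }1\le r\le TM+1,\\ 5/6&\text{on the right block,}\end{cases}
\qquad\U_{i2}=1-\U_{i1}-\U_{i3}.
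\]
All three columns are constant on blocks. On inner blocks, $\U_{i2},\U_{i3}\in[1/3,2/3]$. Column $3$ is nondecreasing in $i$. Column $2$ is nonincreasing in $i$, because from one inner block to the next column $3$ rises by $\tau$ and column $1$ falls by at most $\tau$. For $k>3$, split column $2$ into $k-2$ equal columns. This changes neither its center nor its monotonicity. Finally, define the centers by the formula in \eqref{eq:consistent}.

\begin{lemma}[Admissibility]\label{lem:admissible}
For sufficiently small $\lambda$, all $M$ instances are $(\epsilon,\beta)$-admissible, and their first centers are at pairwise distance greater than $2\epsilon$.
\end{lemma}
\begin{proof}
\emph{Sizes.} By \eqref{eq:P}, $\sum_i\U_{i1}\ge\tau n_0\ge n/(12TMP)\ge\beta n/k$. Each outer block has at least $n/3$ points, so columns $2$ and $3$ each sum to at least $n/3$ before splitting. Since $\beta\le1/3$, all clusters are large enough.

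\emph{Passing to the limit.} The memberships do not depend on $\lambda$. As $\lambda\to0$, each center tends to a limit $\f v$. By \eqref{eq:margin}, the margin of two points at different sites tends to the margin of their sites with respect to $\f v$. For indices $i<i'$ at a common site $\f z$, the margin of $(\f x_i,\f x_{i'})$ tends to
\begin{equation}\label{eq:micro}
\ip{\f v-\f z}{\f u(i)}/\norm{\f u(i)}.
\end{equation}
A positive value means that $\f x_i$ is the nearer point. We will check that the limiting orders make the memberships monotone, and that every limiting margin has absolute value at least
\[
\gamma_0\triangleq\min\Big\{\frac\Delta2,\ \frac1{4+8\sigma T},\ 5^{-\alpha}\Big\}.
\]
Two observations will be used. First, the absolute margin of a pair is at least half the difference of its two distances from $\f v$, by the triangle inequality. Second, for $0\le t<t'\le T$ put $H=h_{t'}-h_t\ge1/T$. Then $\norm{\f z_{t'}-\f z_t}\le H+2\sigma\le H(1+2\sigma T)$. So a gap of $H/2$ between the squared distances of these sites gives a margin of at least $\gamma_0$.

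\emph{Cluster 1.} The limiting center is $\f\nu^a$. For $1\le t<t'$,
\[
\norm{\f z_{t'}-\f\nu^a}^2-\norm{\f z_t-\f\nu^a}^2=H(h_t+h_{t'}-2\bar h)-\frac{\sigma^2(\xi^a_{t'}-\xi^a_t)}{4qT}\ge\frac{3H}2-\frac1{4T}\ge H .
\]
For $t=0$, the difference is $h_{t'}(h_{t'}-2\bar h)+\sigma^2(1-\xi^a_{t'}/(4qT))\ge H/2$. The inner sites are within distance $3$ of $\f\nu^a$, and the outer sites are at distance at least $27$. The margin between the two outer sites is $\bar h/\sqrt2\ge\Delta$. Thus the sites appear in the order $\f z_0,\dots,\f z_T,20\f y,-20\f y$, with margins at least $\gamma_0$.

At a site $\f z_t$ with $t\ge1$, \eqref{eq:select} and \eqref{eq:micro} show that a point of block $(t,a)$ is nearer than all points of larger index. They also show that a point of any other block is farther than all points of larger index. So block $(t,a)$ comes first at this site, and all absolute margins there are at least $\Delta/2$. At $\f z_0$ the value of \eqref{eq:micro} is $\bar h/\sqrt2\ge\Delta$, and at the outer sites it is $(\bar h\mp40)/\sqrt2$. Monotonicity of column $1$ now follows from \eqref{eq:chain}.

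\emph{Clusters 2 and 3.} Let $\varrho\in[0.9,1.1]$ be the size of the outer block with membership $5/6$ divided by the size of the other outer block. The outer blocks alone have weighted mean $-\chi\f y$ for cluster $2$ and $+\chi\f y$ for cluster $3$, where in each case
\[
\chi=20-\frac{40}{5^\alpha\varrho+1}\in[12,\ 20-20\cdot5^{-\alpha}].
\]
The inner blocks carry at most a fraction $3\cdot5^{-\alpha}/(200T)$ of the weight, and all distances are at most $60$. Hence the limiting center is
\begin{equation}\label{eq:outer}
\f v=\mp\chi\f y+\f r,\qquad\norm{\f r}\le5^{-\alpha}/T,
\end{equation}
with the upper sign for cluster $2$. Its distance to the outer site with membership $5/6$ is at most $12$. Its distances to the inner sites lie in $[14,31]$, and its distance to the other outer site exceeds $44$. For $0\le t<t'$,
\[
\norm{\f z_{t'}-\f v}^2-\norm{\f z_t-\f v}^2=\pm2\chi H+\big(\norm{\f z_{t'}}^2-\norm{\f z_t}^2\big)-2\ip{\f r}{\f z_{t'}-\f z_t}.
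\]
The first term has absolute value at least $24H$. The other two have absolute values at most $5H$ and $6H$. So cluster $2$ sees the sites in the order $-20\f y,\f z_0,\dots,\f z_T,20\f y$, and cluster $3$ sees them in the reverse order, with margins at least $\gamma_0$.

For $t\ge1$, we have $\ip{\f y}{\f u_{t,b}}=\theta_{t,b}-1\le-3/4$ and $|\ip{\f z_t}{\f u_{t,b}}|\le5\sigma\le1$. Hence \eqref{eq:micro} is at least $1$ for cluster $2$ and at most $-1$ for cluster $3$. The points at $\f z_t$ therefore appear in increasing order of index for cluster $2$, and in decreasing order for cluster $3$. Each of the three remaining sites holds a single block. There, \eqref{eq:micro} has absolute value at least $\sqrt2(20-\chi)-\norm{\f r}\ge5^{-\alpha}$. This proves monotonicity of columns $2$ and $3$.

\emph{Conclusion.} The inequality $q^4T\le c_0D^{4/3}$ gives $\Delta\ge1/(32\sqrt{c_0}\,D)$, $\sigma T\le c_0D$ and $D\ge c_0^{-3/4}$. For sufficiently small $c_0$, we therefore have $\gamma_0>30/D=\epsilon$. There are finitely many hypotheses and pairs of points, so one sufficiently small $\lambda$ gives all the orders above and $\gamma>\epsilon$ under every hypothesis. Finally, \eqref{eq:sep} gives $\norm{\f\nu^a-\f\nu^b}\ge2\Delta>4\epsilon$, which proves the last claim.
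\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Part (a).}
The rows in the left, right and anchor blocks are the same under all hypotheses. The rows in block $(t,b)$ are the same under all hypotheses $a\ne b$. Call these common rows the \emph{default answers}.

Fix the randomness of the algorithm and run it on the default answers, stopping it if it tries to exceed $\Q$ queries. It touches blocks $(t,b)$ for at most $\Q$ values of $b$. Under every other hypothesis, the execution is identical to this one. By Lemma~\ref{lem:admissible}, its output is correct for at most one hypothesis. So for each choice of the randomness, the algorithm succeeds on at most $\Q+1$ hypotheses. Averaging gives $(\Q+1)/M\ge2/3$. Since $M\ge2^{48}$, it follows that $\Q\ge\sqrt M=e^{\Omega(\Phi)}$.

A similarity query depends on at most three rows, so the bound also holds for similarity queries, up to a factor of $3$. It is unaffected if the centers may be returned in any order, since the first center has norm less than $1$ and all others have norm greater than $10$.

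\paragraph{Part (b).}
On the real line, place $n'=\lfloor5^{-\alpha}n/200\rfloor$ distinct points in a tiny interval around $0$. Divide the remaining points as evenly as possible between tiny intervals around $-20$ and $20$. Let column $1$ equal $1/6$ on the left group and $5/6$ on the right group. On the middle group, let it be nondecreasing from left to right with values in $[1/3,2/3]$. The other $k-1$ columns share the remaining membership equally.

The calculation leading to \eqref{eq:outer} shows that, as the intervals shrink, each limiting center is within $5^{-\alpha}$ of $\pm\chi$ for some $\chi\in[12,20-20\cdot5^{-\alpha}]$. The sign is positive only for column $1$. The midpoints of pairs of data points tend to $0$, $\pm10$ or $\pm20$. For small enough intervals, the memberships are thus monotone and $\gamma\ge5^{-\alpha}$, which is at least $\epsilon$ for large $D$. Every column sums to at least $n/(3k)$. So these instances are admissible.

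Let $J=\lfloor1/(9\eta)\rfloor$, and cut the middle group into $J$ consecutive segments of $\ell=\lfloor n'/J\rfloor$ points. Any leftover points at the right end get the value $2/3$. For large $n$ we have $\ell\ge n^{1/4}$. In segment $r$, choose one of the $\ell$ points as a threshold. Give column $1$ the value $1/3+3\eta(r-1)$ before the threshold, and $1/3+3\eta r$ from the threshold on. This defines $\ell^J$ instances. Any two differ by $3\eta$ in some entry, so no output is correct for both. Each query has at most two possible answers within the family, so a deterministic algorithm has at most $2^\Q$ outputs. Averaging over the randomness gives $2^\Q\ge\frac23\ell^J$, and hence $\Q=\Omega(\log n/\eta)$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}
\begin{lemma}[Envelope from a known order]\label{lem:dyadic}
Given an order along which a column of $\U$ is nonincreasing, one can compute an envelope of mass $2$ for that column with $O(\log n)$ queries.
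\end{lemma}
\begin{proof}
Relabel the points so that $w_1\ge\dots\ge w_n$. Query the indices that are powers of two, and set $\overline w_i=w_{2^{\lfloor\log_2i\rfloor}}$. Then $w_i\le\overline w_i\le w_{\lceil i/2\rceil}$, so $\sum_i\overline w_i\le2W$. Thus $g_i=2\overline w_i/\sum_l\overline w_l$ is at least $p_i$.
\end{proof}

We now prove Theorem~\ref{thm:two}. By Hoeffding's inequality, $O(\log(2/\delta))$ uniform queries estimate $\frac1n\sum_i\U_{i1}$ within $1/4$, with probability at least $1-\delta/3$. Since $\U_{i2}=1-\U_{i1}$, this identifies a cluster of total membership at least $n/4$. Call it cluster $1$. By Jensen's inequality, the constant $4^\alpha/n$ is an envelope for it. Lemma~\ref{lem:estimate}, amplified as in Section~\ref{sec:upper}, finds $\f\mu_1$ within $3\epsilon/4$. This takes $O(4^\alpha D^2\log(2/\delta))$ queries and fails with probability at most $\delta/3$.

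We now know $\pi_{\f\mu_1}$, and column $2$ is nonincreasing along its reverse. Lemmas~\ref{lem:dyadic} and~\ref{lem:estimate}, again amplified, find $\f\mu_2$ within $3\epsilon/4$. This takes $O(\log n+D^2\log(2/\delta))$ queries and fails with probability at most $\delta/3$. Finally, binary searches along $\pi_{\f\mu_1}$ recover column $1$, and hence column $2$, within $\eta$ using $O(\log n/\eta)$ queries. \qed

\section{Conclusion and Outlook}\label{sec:conc}
We showed that small clusters cost only a subpolynomial factor in fuzzy clustering with queries, and we determined the exponent of that factor up to a constant. The factor is absent for two clusters and unavoidable for three. Some questions remain open.
\begin{itemize}
\item Our bounds do not determine the constant in front of $\Phi$. The lower bound also does not capture the factor $k$, or the polynomial dependence on $D$ when $B$ is small.
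\item The hard instances have growing dimension. In fixed dimension $d$, a grid of $O(D^d)$ points can serve as the list $\ca L$, so $O(D^{d+2}\Lambda)$ queries per run suffice. What is the optimal joint dependence on $d$, $D$ and $\beta$?
\item We kept the assumption $\epsilon\le\gamma$ of \cite{HMP}. It is restrictive: by the proof of Lemma~\ref{lem:geometry}, it places the data on a curve of length $O(\R^2/\gamma)$. It would be useful to find weaker conditions with similar guarantees.
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
Scale so that $L=1$, and put
\[
h=\min\{T,\lceil m_0\rceil\},\qquad G=\max\big\{h,\lceil1/(\theta\sqrt h)\rceil\big\}.
\]
Then $1/(hG^2)\le\theta^2$ and $G/h\le2+(m_0/h)^{3/2}$. Write the given convex combination as $\f u=\int_0^1\f z(\zeta(t))\,dt$, where $\zeta:[0,1]\to[0,1]$ is a nondecreasing step function with at most $T$ values. We round $\f u$ in three steps and then count the possible results.

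\paragraph{Step 1: few atoms.}
Cut $[0,1]$ at the multiples of $1/h$. Cut it also at the jumps of $\zeta$ if $h=T$, and at the jumps of $\lfloor h\zeta\rfloor$ if $h<T$. This gives at most $2h$ intervals, of lengths $b_a\le1/h$. Choose $t_a$ uniformly and independently in the $a$-th interval, and set $s_a=\zeta(t_a)$. If $h=T$, then $\sum_ab_a\f z(s_a)=\f u$ almost surely. If $h<T$, this sum has mean $\f u$, and its mean squared error is at most $\sum_ab_a^2/h^2\le h^{-3}\le\theta^2$. Fix an outcome with error at most $\theta$.

Add atoms of weight zero at all multiples of $1/h$, and sort. We now have $H\le4h$ atoms $0=s_1\le\dots\le s_H=1$. Their weights sum to one, and all weights and all gaps $s_{a+1}-s_a$ are at most $1/h$.

\paragraph{Step 2: rounding the weights.}
Let $F_a=b_1+\dots+b_a$. Summation by parts gives
\[
\sum_ab_a\f z(s_a)=\f z(s_H)-\sum_{a<H}F_a\big(\f z(s_{a+1})-\f z(s_a)\big).
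\]
Round each $F_a$ with $0<a<H$, independently and without bias, to an adjacent multiple $F_a'$ of $1/G$. The mean squared change of the right side is at most $G^{-2}\sum_a(s_{a+1}-s_a)^2\le1/(hG^2)\le\theta^2$. Fix an outcome with change at most $\theta$. With $F_0'=0$ and $F_H'=1$, the new vector is $\sum_ab_a'\f z(s_a)$, where $b_a'=F_a'-F_{a-1}'$. Each $b'_a$ is a multiple of $1/G$ and satisfies $|b_a'|\le3/h$.

\paragraph{Step 3: rounding the locations.}
For $s\in[0,1]$ and $l\ge0$, let $s^{(l)}=\lfloor2^lGs\rfloor/(2^lG)$. Draw independent integers $l_a\ge1$ with $\Pr(l_a=l)=2^{-l}$, and set
\[
\f y_a=\f z\big(s_a^{(0)}\big)+2^{l_a}\Big(\f z\big(s_a^{(l_a)}\big)-\f z\big(s_a^{(l_a-1)}\big)\Big).
\]
The expectation telescopes to $\bb E\f y_a=\f z(s_a)$, and $\norm{\f y_a-\f z(s_a^{(0)})}\le1/G$. Therefore
\[
\bb E\Big\|\sum_ab_a'\big(\f y_a-\f z(s_a)\big)\Big\|^2\le4h\cdot\frac9{h^2G^2}\le36\theta^2,\qquad\bb E\sum_al_a\le8h.
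\]
By Markov's inequality, with probability at least $1/4$ the error is at most $12\theta$ and $\sum_al_a\le16h$. For such an outcome, $\sum_ab_a'\f y_a$ is within $14\theta$ of $\f u$.

\paragraph{Counting.}
The vector $\sum_ab_a'\f y_a$ is determined by the following data:
\begin{itemize}
\item the number $H\le4h$;
\item the weights $b_a'$, with at most $7G/h$ choices each;
\item the increments $s_{a+1}^{(0)}-s_a^{(0)}$, which are multiples of $1/G$ in $[0,1/h+1/G]$, with at most $3G/h$ choices each;
\item the levels $l_a$, with at most $2^{16h}$ choices in total;
\item the first $l_a$ binary digits of the fractional part of each $Gs_a$, with at most $2^{16h}$ choices in total.
\end{itemize}
Enumerate all such data, discarding those that give a parameter outside $[0,1]$. The logarithm of the length of the list is $O(h\ln(2G/h))=O(h\ln(2+m_0/h))$. If $h=T$, then $m_0/T\ge1/2$, and this is $O(T\ln(1+m_0/T))$. If $h<T$, it is $O(m_0)$, while $T\ln(1+m_0/T)\ge m_0\ln2$. Each entry uses at most $3H=O(m_0)$ values of $\f z$. \qed

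\end{document}
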